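# Turnstile Streaming Algorithms Cannot Be Linearized in Polynomial Time, under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Liu, and Yu (2026) proved that an $S$-bit algorithm for polynomial-length turnstile streams can be replaced by a linear sketch of $O(S)$ bits. Their theorem places no bound on the time needed to find or decode the sketch. We show that, under cryptographic assumptions, it has no polynomial-time version, even if the sketch may be almost as large as the input.

Assuming subexponential security of indistinguishability obfuscation and of decisional composite residuosity, we construct a random family of deterministic turnstile algorithms. Each computes a total Boolean function on all streams, with polylogarithmic space and update time. Given the code of such an algorithm, a polynomial-time compiler cannot produce a linear sketch and decoder for $[-M,M]^n$, $M=\mathrm{poly}(n)$, with fewer than $(1-o(1))\,n\log M$ bits. This holds for every finite Abelian group and every encoding of it. For $M\ge n^4$, an $\Omega(n\log M)$ bound holds for all mergeable summaries that are correct on merge trees of every size. For sketches given by a matrix, hardness of factoring suffices.

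The main tool is unconditional. If a sketch compresses its input and accepts typical short vectors, then one can efficiently find exponentially long vectors that it also accepts.

## 1 Introduction

A turnstile stream changes a vector $x\in\mathbb Z^n$ by updates $\pm e_i$. A streaming algorithm must compute a function of the final vector in small space. The usual method is a linear sketch, which stores the image of $x$ under a homomorphism and applies a decoder at the end. Sketches have a further advantage: two of them, computed on different machines, can be merged.

When only space is measured, linear sketches are universal. Li, Nguyen, and Woodruff [LNW14] proved this for algorithms that tolerate extremely long streams. Jiang, Liu, and Yu [JLY26] showed that polynomial length is enough, at a constant-factor cost in space.

These are existence theorems. A footnote in [JLY26] points out that their matrix is not obtained efficiently from the algorithm's code, and their model does not charge for decoding time. Is this a limitation of the proofs? Or is there a fast, small-space turnstile algorithm that nobody can turn into a fast, small sketch?

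### 1.1 Our results

We show that such algorithms exist, under cryptographic assumptions. A *compiler* reads the code of a streaming algorithm and outputs a sketch, together with circuits for merging and decoding. It may be randomized, and it may use the code in any way.

The sketch only has to be correct with probability $2/3$ on each vector in $[-M,M]^n$. Storing $x$ modulo $2M+1$ is a lossless sketch with $n\log(2M+1)$ bits. We prove that this is essentially all that an efficient compiler can do.

**Theorem 1.1** (Informal general lower bound, see Theorem 6.1 and Corollary 6.2). *Assume that indistinguishability obfuscation and decisional composite residuosity are subexponentially secure. Let $M=\lceil n^C\rceil$ for a constant $C>0$. There is an efficiently samplable family of deterministic turnstile algorithms, each computing a total Boolean function on all streams with $\mathrm{polylog}(n)$ space and update time, with the following property. Except with negligible probability over the algorithm, a polynomial-time compiler needs*

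1. *$(1-o(1))\,n\log M$ bits for a linear sketch into any finite Abelian group;*
2. *$(1-3/C-o(1))\,n\log M$ bits for any mergeable summary that is correct on merge trees of every size.*

The code is read-only and has $n\cdot\mathrm{polylog}(n)$ bits. As in [JLY26], it does not count toward the space. More generally, our algorithms with $S$ bits of space resist compilers running in time $2^{S^\gamma}$, for a constant $\gamma>0$.

The reduction of [JLY26] produces a matrix. For sketches of that form, a simple problem is already hard, and obfuscation is not needed.

**Theorem 1.2** (Informal matrix lower bound, see Theorem 6.3). *Let $N<2^n$ be a Blum integer and let $y_1,\dots,y_n$ be random squares modulo $N$. The function $\prod_i y_i^{x_i}\bmod N$ has a turnstile algorithm with $\lceil\log N\rceil$ bits and one multiplication per update. For $\log^3n\le M\le\mathrm{poly}(n)$, finding a matrix sketch of at most $n(\log M-3\log\log n)$ bits for it, together with a polynomial-size decoder, is as hard as factoring $N$.*

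Both theorems rest on one unconditional statement.

**Theorem 1.3** (Informal extension theorem, see Theorem 4.1). *Suppose that a summary is below the size thresholds above and has an accept/reject decoder. In polynomial time one can stretch a Gaussian concentrated in $[-M,M]^n$ until its volume has grown by a factor $2^{n^3}$, while the acceptance probability drops by at most $1/100$.*

**Scope.** The lower bounds concern *finding* a sketch by classical computation. They are not circuit lower bounds: whoever generated the algorithm in Theorem 1.1 knows a small, efficient linear sketch for it. The bounds say nothing when $M$ is constant. Part 2 uses correctness on exponentially large merge trees. This is automatic for linear sketches, and our streaming algorithms are likewise correct at every length.

### 1.2 Related work

**Equivalences and their running time.** The reductions of [LNW14, AHLW16, JLY26] are non-uniform. The work closest to our question is by Kallaugher and Price [KP20]. For deterministic algorithms, they compute and decode the sketch in small space, with no polynomial bound on the time. Feldman et al. [FMSSS06] simulate symmetric streaming computations by mergeable ones. Their simulation uses Savitch's theorem and takes superpolynomial time.

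**Separations.** The separations of [JW18, KP20] are information-theoretic. They restrict the length of the stream, the amount of deletion, or the intermediate vectors. Ours is computational and needs none of these restrictions. We know of no earlier separation of this kind.

**Adaptive attacks.** Theorem 1.3 is an adaptive attack on a sketch. The idea of steering Gaussian queries by the covariance of the accepted ones is due to Hardt and Woodruff [HW13]. Their attack was extended to bounded-entry integer matrices in [GLWYZ25], and Cohen and Stemmer [CS26] give a covariance attack with nearly optimal query complexity. Composable cardinality sketches are attacked in [CNSSS24]. We need an attack that reaches exponential volume, handles arbitrary groups and merge operations, and works up to nearly the trivial size. We do not optimize the number of queries.

**Cryptographic tools.** Section 5 combines known techniques. These are punctured programs [SW14], the removal of vertices behind a hidden cut [BPR15, BPW16], and hashing that binds one hidden coordinate [HuW15]. Related arguments give incrementally verifiable computation [DJJ+25]. The function in Theorem 1.2 is a multiplicative hash in the style of [BM97].

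## 2 Technical overview

**Warm-up: a sketch that is correct everywhere.** Let $f(x)=\prod_i y_i^{x_i}\bmod N$, and suppose that $Ax\bmod q$ determines $f(x)$ for all $x\in\mathbb Z^n$. Then every kernel vector $v$ satisfies $f(v)=1$, and one nonzero relation of this kind factors $N$.

This argument fails for a sketch that is correct only on $[-M,M]^n$. For example, if $y_i=y^{a_i}$, the sketch may store $\langle a,x\rangle$ modulo any sufficiently large $q$. Its obvious kernel vectors are then not relations. A decoder may also estimate $\|x\|_2$ and refuse to answer on long inputs. We must force it to answer outside its promise.

**Stretching a Gaussian.** Suppose that an answer can be checked against a short linear digest of $x$. We append the digest to the sketch. The event that the answer passes the check then depends only on a compressed summary of $x$.

Let $p(B)$ be the probability of this event when $x$ is the rounding of $B\xi$, for a standard Gaussian $\xi$. Stretch $\xi$ by a factor $1+\eta$ in a direction $u$. This changes $p$ by $\eta\,u^\top Wu+O(\eta^2)$, where $W$ is a Hessian that we can estimate. If $u$ is nearly flat, we gain $\Omega(\eta)$ in log-volume and lose only $O(\eta^2)$ in probability. Many small steps therefore give exponential volume at little cost.

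**Flat directions.** A compressing linear sketch has a dense lattice of periods. On a suitable subspace, Gaussian smoothing makes every function of the sketch almost constant. The reverse Minkowski theorem gives this at a cost of $O(\log\log n)$ bits per coordinate.

A general mergeable summary has no periods. For it we borrow the landing experiment of [JLY26]: merge many random blocks, then one block that brings the sum to $x$. An entropy argument shows that the acceptance probability has approximate periods at every scale that we visit.

**An algorithm that cannot be fast-forwarded.** Merging allows repeated doubling, so a summary can be evaluated on exponentially long vectors. A streaming algorithm moves by one unit at a time. We build an algorithm whose answers can be checked on all of $\mathbb Z^n$, but cannot be produced efficiently when some coordinate is far from zero modulo $N$. An efficient small summary would produce such an answer.

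### 2.1 Organization

Section 3 defines the models. Section 4 proves the extension theorem. Section 5 constructs the streaming algorithm, and Section 6 derives the lower bounds.

## 3 Preliminaries and notations

Logarithms are to base two. We write $\lfloor z\rceil=\lfloor z+\frac12\rfloor$, coordinatewise for vectors. We write $|a|_N$ for the distance from $a$ to $N\mathbb Z$. Throughout, $\xi\sim\mathcal N(0,I_n)$.

### 3.1 Summaries and compilers

**Definition 3.1** (Summaries). A *mergeable summary* consists of a finite set $\Gamma$, an operation $\oplus:\Gamma\times\Gamma\to\Gamma$, elements $a_u\in\Gamma$ for $u\in\{0,\pm e_1,\dots,\pm e_n\}$, and a decoder $g$ on $\Gamma$. Its *size* is $\log|\Gamma|$.

A *merge tree* is an ordered binary tree whose leaves are labelled by such vectors $u$. Its *sum* is the sum of the labels. Its *value* is obtained by placing $a_u$ at the leaves and applying $\oplus$ at the inner nodes.

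The summary is a *linear sketch* if $(\Gamma,\oplus)$ is an Abelian group and $a_u=\mathcal A(u)$ for a homomorphism $\mathcal A:\mathbb Z^n\to\Gamma$. In general, $\oplus$ need not be associative or commutative.

An *implementation* represents elements of $\Gamma$ by strings, possibly with many strings per element. It consists of representations of the $a_u$ and deterministic circuits for $\oplus$ and $g$. A *matrix sketch* is given by a modulus $q$, a matrix $A\in\mathbb Z_q^{m\times n}$, and a circuit for $g$. Here $\Gamma=A\mathbb Z^n\subseteq\mathbb Z_q^m$. Every homomorphism $\mathbb Z^n\to\mathbb T^m$ with finite image, as in [JLY26], is given by such a matrix.

**Definition 3.2** (Compilers). A *compiler* is a randomized Boolean circuit whose input is the code of a streaming algorithm for a function $f$. It *$(s,p)$-succeeds* on this code if both of the following hold.

1. Each of its possible outputs implements a summary of size at most $s$.
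2. For every merge tree with sum $x\in[-M,M]^n$, the decoder maps the tree's value to $f(x)$ with probability at least $p$ over the compiler's coins.

The compiler's coins serve as the public coins of the sketch. Its size also bounds the size of the circuits that it outputs.

### 3.2 Cryptographic assumptions

Fix a constant $c\in(0,1)$. Two distributions are *indistinguishable at level $\kappa$* if no circuit of size $2^{\kappa^c}$ distinguishes them with advantage more than $2^{-\kappa^c}$.

**Assumption 3.3.** The following hold for all large $\lambda$ and $\kappa$.

1. *Decisional composite residuosity* [Pai99]. One can efficiently sample products of two primes $N\in[2^{\lambda-2},2^\lambda)$, with $N$ coprime to $|\mathbb Z_N^*|$, such that $(N,r^N)$ and $(N,r)$ are indistinguishable at level $\lambda$ for uniform $r\in\mathbb Z_{N^2}^*$.
2. *Indistinguishability obfuscation* (see [JLS21]). There is a polynomial-time randomized obfuscator that preserves the function computed by a circuit. For equivalent circuits of the same size $\mathrm{poly}(\kappa)$, its outputs with parameter $\kappa$ are indistinguishable at level $\kappa$.

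For such $N$ there is a homomorphism $\mathrm{pt}:\mathbb Z_{N^2}^*\to\mathbb Z_N$ that vanishes on $N$-th powers and satisfies $\mathrm{pt}(1+N)=1$. It is efficiently computable from the factors of $N$ [Pai99].

Part 1 gives subexponentially secure one-way functions. After decreasing $c$, we therefore also have two standard primitives at every large level $\kappa$ [HILL99, GGM86, SW14].

- A *generator* $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$. Its output on a random seed is indistinguishable from uniform.
- A *puncturable pseudorandom function* $F_K$ with $\kappa$-bit outputs. For each point $v$, a punctured key $K\{v\}$ evaluates $F_K$ at all other points. Given this key, $F_K(v)$ is indistinguishable from uniform.

### 3.3 Global parameters

Fix a constant $C$. We assume that $n$ is sufficiently large, and that the integer $M$ satisfies $\log^3n\le M\le n^C$.

| Symbol | Value | Role |
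|---|---|---|
| $s_{\rm lin}$ | $n\log(M/\log^3n)$ | Threshold for linear sketches |
| $s_{\rm mer}$ | $n\log(M/n^3)$ | Threshold for mergeable summaries |
| $R$ | $M/\lceil4\sqrt{\log n}\rceil$ | Initial Gaussian width |
| $\eta$ | $1/(900n^3)$ | Step size |
| $\varepsilon$ | $\eta/(4R^2)$ | Accuracy of approximate periods |
| $Q$ | $4^{n^3}$ | Range of a random block |
| $k$ | least $k\ge2$ with $n\log(4Mk)\le(k-1)\varepsilon^2/4$ | Number of random blocks |

Then $k=\mathrm{poly}(n)$ and $R\ge M/(5\sqrt{\log n})\ge1$. The Gaussian tail bound gives

$$\Pr\big[\lfloor R\xi\rceil\notin[-M,M]^n\big]=o(1).\tag{1}$$

## 4 Extending a summary beyond its promise

In this section the decoder takes values in $\{0,1\}$. For each $z\in\mathbb Z^n$, fix a merge tree with sum $z$, built by repeated doubling in each coordinate. Its value $m(z)$ can be computed with $O(n\log(2+\|z\|_\infty))$ merges.

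The *noisy tree* for $x$ is defined as follows. Draw $X_1,\dots,X_k$ independently and uniformly from $\{0,\dots,Q-1\}^n$. Then merge the fixed trees for
$$X_1,\ \dots,\ X_k,\ x-\sum_iX_i$$
from left to right. The sum of the resulting tree is $x$.

Let $\varphi(x)$ be the probability that the decoder accepts its value. For a linear sketch, $\varphi(x)=g(\mathcal A(x))$. For an invertible matrix $B$, put
$$p(B)=\mathbb E\,\varphi(\lfloor B\xi\rceil).$$

**Theorem 4.1** (Extension theorem). *There is a randomized algorithm, running in time polynomial in $n$ and in the length of a given implementation, that outputs a rational matrix $B$ with $\det B\ge2^{n^3}R^n$. Suppose that the summary*

1. *is linear and has size at most $s_{\rm lin}+2n$, or*
2. *has size at most $s_{\rm mer}+2n$.*

*Then $p(B)\ge p(RI)-1/100$ with probability at least $1-1/n$.*

Call $B$ *admissible* if its singular values lie in $[R,Re^{n^3}]$. Define
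$$\psi_B(w)=\mathbb E\,\varphi(\lfloor B(\xi+w)\rceil),\qquad
W_B=\mathbb E\big[\varphi(\lfloor B\xi\rceil)(\xi\xi^\top-I)\big].$$
Differentiating the Gaussian density shows that $W_B$ is the Hessian of $\psi_B$ at $0$. A unit vector $u$ is *flat* for $B$ if $|u^\top W_Bu|\le\eta$.

**Roadmap.** Sections 4.1 and 4.2 show, in the two cases, that every admissible matrix has a flat direction. Section 4.3 gives the algorithm.

### 4.1 Flat directions for linear sketches

Determinants and duals of lattices are taken within their real spans.

**Fact 4.2** (Reverse Minkowski theorem [RS24]). *Let $\mathcal L$ be a lattice of rank at most $n$, all of whose sublattices have determinant at least $1$. For $t=10(\log n+2)$,*
$$\sum_{y\in\mathcal L\setminus\{0\}}e^{-\pi t^2\|y\|_2^2}\le\frac12 .$$

**Lemma 4.3.** *In case 1 of Theorem 4.1, every admissible $B$ has a flat direction.*

*Proof.* The kernel of $\mathcal A$ has index at most $|\Gamma|\le(4M/\log^3n)^n$. Hence the lattice $\mathcal L=B^{-1}\ker\mathcal A$ satisfies
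$$(\det\mathcal L)^{1/n}\le\frac{4M}{R\log^3n}\le20(\log n)^{-5/2}.$$
Choose a nonzero sublattice $\mathcal L_1\subseteq\mathcal L$ that minimizes $\tau=(\det\mathcal L_1)^{1/\operatorname{rank}\mathcal L_1}$. Then $\tau\le20(\log n)^{-5/2}$.

The lattice $\mathcal L_1/\tau$ has determinant $1$, and its sublattices have determinant at least $1$. Its dual $\tau\mathcal L_1^*$ has the same property. Indeed, a primitive sublattice $P$ of the dual satisfies $\det P=\det\big((\mathcal L_1/\tau)\cap P^\perp\big)$. Thus Fact 4.2 applies to $\tau\mathcal L_1^*$.

Let $U$ be the span of $\mathcal L_1$. Average first over the component of $\xi$ orthogonal to $U$. This expresses $\psi_B|_U$ as the convolution of an $\mathcal L_1$-periodic function $U\to[0,1]$ with the standard Gaussian on $U$. Its Fourier coefficient at $\zeta\in\mathcal L_1^*$ therefore has modulus at most $e^{-2\pi^2\|\zeta\|_2^2}$.

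Put $a=\pi/(t\tau)^2=\Omega(\log^3n)$. For every unit vector $u\in U$, summing over nonzero $\zeta\in\mathcal L_1^*$ gives
$$|u^\top W_Bu|
\le\sum_{\zeta}4\pi^2\|\zeta\|_2^2e^{-2\pi^2\|\zeta\|_2^2}
\le2\sum_{\zeta}e^{-\pi^2\|\zeta\|_2^2}
=2\sum_{\zeta}\big(e^{-\pi t^2\|\tau\zeta\|_2^2}\big)^a
\le2^{1-a}\le\eta.\qquad\square$$

### 4.2 Flat directions for mergeable summaries

We first show that $\varphi$ has many approximate periods. The statement is in the spirit of Croot and Sisask [CS10]. The proof uses entropy increments of a random walk, as in Kaimanovich and Vershik [KV83].

**Lemma 4.4** (Approximate periods). *Suppose that the summary has size $s\le n\log(4M)$. Let $V\subseteq\mathbb Z^n$ contain more than $2^{s+2}$ points, each of $\ell_\infty$-norm at most $Q/(4n)$. Then there are distinct $v,v'\in V$ such that*
$$|\varphi(x+v-v')-\varphi(x)|\le\varepsilon\qquad\text{for all }x\in\mathbb Z^n.$$

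*Proof.* Write $Y_j=X_1+\dots+X_j$ and $m_j=m(X_j)$. Let $E_j=\mathrm H(Y_j\mid m_{\le j})$ be the conditional entropy. We have $E_1\ge n\log Q-s$ and $E_k\le n\log(kQ)$. By the choice of $k$, some $1\le j<k$ satisfies
$$E_{j+1}-E_j\le\varepsilon^2/4.$$

For $z\in\mathbb Z^n$, let $P_z$ be the law of $(m_{\le j},Y_j+z)$. Put $X=X_{j+1}$, and let $\bar P_a$ be the average of $P_X$ conditioned on $m(X)=a$. Since $X$ is independent of $(m_{\le j},Y_j)$,
$$E_{j+1}-E_j
=\mathrm I(X;Y_{j+1}\mid m_{\le j+1})
=\mathrm I\big(X;(m_{\le j},Y_{j+1})\mid m_{j+1}\big)
=\mathbb E\,D_{\rm KL}\big(P_X\,\|\,\bar P_{m(X)}\big).$$
Pinsker's inequality gives $\mathbb E\,d_{\rm TV}(P_X,\bar P_{m(X)})^2\le\varepsilon^2/8$.

Call $z\in\{0,\dots,Q-1\}^n$ *good* if $d_{\rm TV}(P_z,\bar P_{m(z)})\le\varepsilon/2$. By Markov's inequality, $X$ is good with probability at least $1/2$. For $v\in V$, the laws of $X+v$ and $X$ are within total variation distance $1/4$. So $X+v$ is good with probability at least $1/4$.

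Some translate $z+V$ therefore has more than $2^s$ good points. Two of them, $z+v$ and $z+v'$, have the same value under $m$. It follows that $d_{\rm TV}(P_{z+v},P_{z+v'})\le\varepsilon$. Translating both laws gives
$$d_{\rm TV}(P_{-x},P_{-x-v+v'})\le\varepsilon\qquad\text{for every }x.$$

Finally, the value of the noisy tree for $x$ is a fixed function of the pair $(m_{\le j},Y_j-x)$ and the independent blocks $X_{j+1},\dots,X_k$. This pair has law $P_{-x}$, which proves the claim. $\square$

**Lemma 4.5.** *In case 2 of Theorem 4.1, every admissible $B$ has a flat direction.*

*Proof.* The size $s$ satisfies $1\le2^{s/n}\le4M/n^3$. Put
$$r=\lceil8M/n^3\rceil\le12M/n^3,\qquad \delta=2\sqrt n/R,\qquad \tau=\delta r\sqrt n\le120\sqrt{\log n}/n^2 .$$
Then $r^n>2^{s+2}$ and $\tau^2\le\eta$. Let
$$V=\big\{\lfloor Bw\rceil:\ w\in\delta\{0,\dots,r-1\}^n\big\}.$$

Each vector $B^{-1}\lfloor Bw\rceil$ is within $\sqrt n/(2R)=\delta/4$ of $w$. Hence $|V|=r^n$, and distinct $v,v'\in V$ satisfy
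$$1/R\le\|B^{-1}(v-v')\|_2\le\tau .$$
The points of $V$ have $\ell_\infty$-norm at most $Re^{n^3}+1\le Q/(4n)$, so Lemma 4.4 applies. Write its pair as $B^{-1}(v-v')=tu$, with $u$ a unit vector and $t\in[1/R,\tau]$.

Let $\theta(b)=\psi_B(bu)$. Rounding commutes with integer shifts, so $|\theta(\pm t)-\theta(0)|\le\varepsilon$. Moreover, $\theta$ is a $[0,1]$-valued function convolved with the standard Gaussian. Thus
$$|\theta^{(4)}|\le\mathbb E|\xi_1^4-6\xi_1^2+3|\le\sqrt{24}.$$
Taylor's theorem gives $|\theta(t)+\theta(-t)-2\theta(0)-t^2\theta''(0)|\le t^4/2$. Therefore
$$|u^\top W_Bu|=|\theta''(0)|\le\frac{2\varepsilon}{t^2}+\frac{t^2}2\le2\varepsilon R^2+\frac{\tau^2}2\le\eta.\qquad\square$$

### 4.3 Stretching the Gaussian

**Lemma 4.6** (One step). *For every invertible $B$ and every unit vector $u$,*
$$p\big(B(I+\eta uu^\top)\big)\ge p(B)+\eta\,u^\top W_Bu-5\eta^2 .$$

*Proof.* Let $q(t)=\mathbb E[\varphi(\lfloor B\xi\rceil)\mid\langle u,\xi\rangle=t]\in[0,1]$. Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2)$, and put $P(\sigma)=\int q\gamma_\sigma$. The left side of the claim is $P(1+\eta)$, and $P(1)=p(B)$.

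With $z=t/\sigma$, we have
$$\partial_\sigma\gamma_\sigma(t)=\frac{z^2-1}{\sigma}\gamma_\sigma(t),\qquad
\partial_\sigma^2\gamma_\sigma(t)=\frac{z^4-5z^2+2}{\sigma^2}\gamma_\sigma(t).$$
Hence $P'(1)=u^\top W_Bu$, and $|P''(\sigma)|\le10$ for $\sigma\ge1$. Taylor's theorem completes the proof. $\square$

*Proof of Theorem 4.1.* Start with $B=RI$, and repeat the following $J=n^3/\eta$ times.

1. By sampling $\xi$ and evaluating noisy trees, compute a symmetric estimate $\widehat W$ of $W_B$.
2. Find a rational unit vector $u$ with $u^\top\widehat Wu\ge\lambda_{\max}(\widehat W)-\eta$.
3. Replace $B$ by $B(I+\eta uu^\top)$.

Since $2^{n^3}\le(1+\eta)^J\le e^{n^3}$, all matrices encountered are admissible. The last one has determinant at least $2^{n^3}R^n$.

Each entry of one sample in step 1 has variance at most $2$. By Chebyshev's inequality, $\mathrm{poly}(n)$ samples per round give $\|\widehat W-W_B\|_{\rm op}\le\eta$ in all rounds, with probability at least $1-1/(2n)$.

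On this event, Lemma 4.3 or Lemma 4.5 gives
$$u^\top W_Bu\ge\lambda_{\max}(W_B)-3\eta\ge-4\eta .$$
By Lemma 4.6, each round decreases $p(B)$ by at most $9\eta^2$. The total decrease is at most $9\eta^2J=1/100$.

It remains to check the running time. Stereographic projection supplies the vectors $u$ with $O(n\log n)$ bits, so $B$ always has polynomial bit length. A noisy tree is evaluated with polynomially many merges. Finally, every coordinate of $B\xi$ has standard deviation at least $1$. Sampling $\xi$ to polynomially many bits therefore changes $\lfloor B\xi\rceil$ only with exponentially small probability, and otherwise changes the estimates by an exponentially small amount. $\square$

## 5 A streaming algorithm that cannot be fast-forwarded

This section uses Assumption 3.3. Let $\lambda$ be an integer with $(\log n)^{2/c}\le\lambda\le n$, and put
$$T=2^{\lambda^{c/2}}\ge n,\qquad \ell=\lfloor\lambda/2\rfloor,\qquad L=2^\ell,\qquad \kappa=\lceil(5\lambda)^{1/c}\rceil .$$
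The obfuscator, $G$, and $F_K$ are used at level $\kappa$.

### 5.1 The construction

Sample a modulus $N$ with parameter $\lambda$, independent random $N$-th powers $c_1,\dots,c_n\in\mathbb Z_{N^2}^*$, and a key $K$. The *digest* of $x$ is
$$h(x)=\prod_ic_i^{x_i}\bmod N^2 .$$

Define a directed graph on $\mathcal V=(\mathbb Z_L\cup\{\mathsf{out}\})\times\mathbb Z_{N^2}^*$. For $t\in\mathbb Z_L$, the edges leaving $(t,y)$ are given by the $2n+1$ maps
$$\pi_{\pm e_i}(t,y)=(t+1,\ yc_i^{\pm1}),\qquad \pi_{\mathsf{out}}(t,y)=(\mathsf{out},y).$$
The vertices with first coordinate $t$ form *layer* $t$. The start vertex is $v_0=(0,1)$.

For a set $Z\subseteq\mathcal V$ of disabled vertices, define the following $2n+2$ circuits.

- $\mathsf{Test}^Z(v,\sigma)$ accepts if and only if $v\in\mathcal V\setminus Z$ and $G(\sigma)=G(F_K(v))$.
- For each edge map $\pi$, $\mathsf{Step}^Z_\pi(v,\sigma)$ returns $F_K(\pi(v))$ if $v$ is not an output vertex and $\mathsf{Test}^Z(v,\sigma)$ accepts. Otherwise it returns $\bot$.

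Let $\mathsf{Code}(Z)$ consist of $N$, the elements $c_i^{\pm1}$, the label $F_K(v_0)$, and independent obfuscations of these circuits. Before obfuscation, all circuits are padded to a common size $\mathrm{poly}(\lambda)$ that accommodates the variants in Section 5.2.

The streaming algorithm has code $\mathsf{Code}(\varnothing)$. It stores a pair $(v,F_K(v))$, starting from $v_0$. On an update $u$ it follows $\pi_u$. At the query it follows $\pi_{\mathsf{out}}$ and returns the label. On every stream, of any length, it computes
$$f(x)=F_K(\mathsf{out},h(x)).\tag{2}$$
Its space and its time per update are $\mathrm{poly}(\lambda)$. We write $\mathsf{Test}$ for the obfuscated test circuit contained in the code.

Note that $h$ is a linear sketch for $f$ of size at most $2\lambda$. It is easy to decode for anyone who knows $K$.

### 5.2 Answers on long vectors are unforgeable

**Lemma 5.1** (Disabling one vertex). *Fix $N$ and any $c_1,\dots,c_n\in\mathbb Z_{N^2}^*$. Let $Z$ be decided by a circuit of size $\mathrm{poly}(\lambda)$. Suppose that $v^*\notin Z\cup\{v_0\}$ and that all in-neighbors of $v^*$ lie in $Z$. Then circuits of size $T^{O(1)}$ distinguish $\mathsf{Code}(Z)$ from $\mathsf{Code}(Z\cup\{v^*\})$ with advantage $O(n2^{-5\lambda})$.*

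*Proof.* Every step into $v^*$ starts in $Z$ and returns $\bot$. So the circuits need $F_K(v^*)$ only through the string $w=G(F_K(v^*))$. Rewrite them to use the punctured key $K\{v^*\}$ and the constant $w$. Their functions are unchanged, so the obfuscations are indistinguishable. The label $F_K(v_0)$ can also be computed from the punctured key.

By the security of $F$, we may replace $w$ by the image under $G$ of a uniform string. By the security of $G$, we may then replace it by a uniform $2\kappa$-bit string.

Except with probability $2^{-\kappa}$, this string is outside the range of $G$. In that case the circuits are equivalent to those for $Z\cup\{v^*\}$, and we apply the security of the obfuscator again. There are $O(n)$ replacements in all, each costing at most $2^{-\kappa^c}\le2^{-5\lambda}$. $\square$

**Proposition 5.2** (Unforgeability). *Let a circuit of size $T^{O(1)}$ receive $\mathsf{Code}(\varnothing)$ and output $x\in\mathbb Z^n$, in binary, together with a string $\sigma$. Then*
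$$\Pr\Big[\mathsf{Test}\big((\mathsf{out},h(x)),\sigma\big)\text{ accepts and }\max_j|x_j|_N\ge L\Big]\le2^{-\Omega(\lambda^c)} .$$

*Proof.* Fix $j$. Let $\mathcal E_j$ be the event that the test accepts and $|x_j|_N\ge L$. This event can be checked efficiently from the code and the circuit's output. We change the code in three stages, after which $\mathcal E_j$ is impossible.

*Binding coordinate $j$.* Replace $c_j$ by $(1+N)c_j$. Both versions are indistinguishable from a uniform element of $\mathbb Z_{N^2}^*$, and the rest of the code can be generated without the factors of $N$. Thus $\Pr[\mathcal E_j]$ changes by $2^{-\Omega(\lambda^c)}$. From now on,
$$\mathrm{pt}(h(x))=x_j\bmod N,$$
and each edge changes $\mathrm{pt}(y)$ by $0$ or $\pm1$.

*Cutting the cycle.* Let $G_0$ be the generator at level $\ell$, and identify $\mathbb Z_L$ with $\{0,1\}^\ell$. Disable
$$Z_0=\{(t,y):t\in\mathbb Z_L,\ G_0(t)=w_0\},$$
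where $w_0\in\{0,1\}^{2\ell}$ is uniform. This set is empty except with probability $2^{-\ell}$, so the obfuscator hides the change. Next replace $w_0$ by $G_0(t^*)$, for uniform $t^*\in\{0,\dots,L-1\}$. This stage changes $\Pr[\mathcal E_j]$ by $2^{-\Omega(\lambda^c)}$, and it disables all of layer $t^*$.

*Sweeping the graph.* Condition on $N$, the $c_i$, and $t^*$. Disable the following vertices one at a time, skipping those already in $Z_0$:

1. all vertices of layers $t^*+1,\dots,L-1$, in this order of layers;
2. for $t=0,\dots,t^*-1$ in order, the vertices $(t,y)$ with $|\mathrm{pt}(y)|_N>t$;
3. the vertices $(\mathsf{out},y)$ with $|\mathrm{pt}(y)|_N\ge L$.

Vertices with the same first coordinate are taken in increasing order of $y$. Each intermediate disabled set is then decided by a circuit of size $\mathrm{poly}(\lambda)$. That circuit contains $t^*$, the factors of $N$, and the last vertex treated.

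We check the hypotheses of Lemma 5.1. The vertex $v_0$ is not on the list, since $\mathrm{pt}(1)=0$. The in-neighbors of each listed vertex are already disabled, for the following reasons.

- In item 1, and for $t=0$ in item 2, the entire preceding layer is disabled.
- For $t\ge1$ in item 2, an in-neighbor $(t-1,y')$ satisfies $|\mathrm{pt}(y')|_N\ge|\mathrm{pt}(y)|_N-1>t-1$.
- In item 3, an in-neighbor $(t,y)$ satisfies $|\mathrm{pt}(y)|_N\ge L>t$. It was disabled in item 2 if $t<t^*$, and earlier otherwise.

There are at most $2^{3\lambda}$ vertices, so the sweep changes $\Pr[\mathcal E_j]$ by $O(n2^{-2\lambda})$. After the sweep, the test rejects at $(\mathsf{out},h(x))$ whenever $|x_j|_N\ge L$. Thus $\mathcal E_j$ is impossible.

The original probability of $\mathcal E_j$ is therefore $2^{-\Omega(\lambda^c)}$. A union bound over the $n\le2^{\lambda^{c/2}}$ coordinates completes the proof. $\square$

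## 6 Lower bounds for compilers

### 6.1 Linear sketches and mergeable summaries

**Theorem 6.1.** *Under Assumption 3.3, let $\log^3n\le M\le n^C$, let $(\log n)^{2/c}\le\lambda\le n$, and put $T=2^{\lambda^{c/2}}$. Let $\mathcal C$ be a compiler of size $T^{O(1)}$. With probability at least $1-1/T$ over the algorithm of Section 5.1,*

1. *$\mathcal C$ does not $(s_{\rm lin},1/12)$-succeed with linear sketches, and*
2. *$\mathcal C$ does not $(s_{\rm mer},1/12)$-succeed with mergeable summaries.*

*This remains true if the decoder outputs a list and is counted as correct whenever the list contains $f(x)$.*

*Proof.* We construct a forger. It runs $\mathcal C$ on the code and obtains a summary $(\Gamma,\oplus,g)$. It forms the product summary on $\Gamma\times\mathbb Z_{N^2}^*$, with leaves $(a_u,h(u))$ and multiplication in the second component. The new decoder accepts $(a,y)$ if some $\sigma$ in the list $g(a)$ passes $\mathsf{Test}((\mathsf{out},y),\sigma)$.

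The forger applies Theorem 4.1 to the product summary and obtains $B$. It samples $x=\lfloor B\xi\rceil$ and evaluates a noisy tree for $x$. It outputs $x$ and a list element that passes the test, if there is one. The forger has size $T^{O(1)}$.

Fix a code on which $\mathcal C$ succeeds in one of the two senses. The product summary is larger than the original by at most $2\lambda\le2n$ bits, and it is linear if the original is. So the corresponding case of Theorem 4.1 applies.

The noisy tree for $\lfloor R\xi\rceil$ is independent of the compiler's coins. By (1) and Definition 3.2, the mean of $p(RI)$ over these coins is at least $1/12-o(1)$. Hence the forger's output passes the test with probability at least
$$1/12-1/100-o(1).$$

Since $\det B\ge2^{n^3}$, Hadamard's inequality gives a row $j$ of $B$ with norm at least $2^{n^2}\ge N$. The density $\gamma$ of $(B\xi)_j$ is unimodal and has maximum at most $1/N$. Thus, for every $z$,
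$$\sum_{i\in\mathbb Z}\gamma(z+iN)\le1/N+\max\gamma\le2/N.$$
Each residue of $x_j$ modulo $N$ therefore has probability at most $2/N$. It follows that $\Pr[|x_j|_N<L]\le4L/N=o(1)$.

On every code on which $\mathcal C$ succeeds, the forger thus achieves the event of Proposition 5.2 with probability at least $1/15$. Such codes have total probability at most $15\cdot2^{-\Omega(\lambda^c)}\le1/T$. $\square$

We next reduce the output to one bit. With $f$ as in (2), define
$$f'(x,z)=\langle f(x),z\rangle\bmod2\qquad\text{on }\mathbb Z^n\times\mathbb Z^\kappa .$$
The streaming algorithm computes $f'$ by also storing $z\bmod2$.

**Corollary 6.2** (Boolean output). *Under the hypotheses of Theorem 6.1, its two conclusions hold for $f'$ with success probability $2/3$ in place of $1/12$, where the decoder outputs one bit.*

*Proof.* We use the Goldreich–Levin theorem [GL89]. Given an oracle that agrees with $z\mapsto\langle w,z\rangle\bmod2$ on at least $3/5$ of $\{0,1\}^\kappa$, it outputs in time $\mathrm{poly}(\kappa)$ a list that contains $w$ with probability at least $1/2$.

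Given a summary for $f'$, keep only the leaves for the first $n$ coordinates and the zero leaf. To decode a value $a$, run the Goldreich–Levin algorithm with the oracle $z\mapsto g(a\oplus m(0,z))$. Its coins are fixed at compile time. This preserves the size and linearity, and it increases the compiler's size polynomially.

Fix a tree with sum $x\in[-M,M]^n$. For each $z\in\{0,1\}^\kappa$, the oracle is correct with probability at least $2/3$ over the compiler's coins. By Markov's inequality, with probability at least $1/6$ it is correct on at least $3/5$ of all $z$. The list therefore contains $f(x)$ with probability at least $1/12$, and Theorem 6.1 applies. $\square$

Theorem 1.1 follows by taking $\lambda=\mathrm{polylog}(n)$ large enough that $T$ is superpolynomial. The dimension is then $n+\kappa=(1+o(1))n$.

### 6.2 Matrix sketches and factoring

Let $N<2^n$ be a Blum integer, that is, a product of two distinct primes congruent to $3$ modulo $4$. Draw $r_1,\dots,r_n$ independently and uniformly from $\mathbb Z_N^*$, and put
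$$y_i=r_i^2\bmod N,\qquad f(x)=\prod_iy_i^{x_i}\bmod N .$$
The streaming algorithm has code $(N,y_1^{\pm1},\dots,y_n^{\pm1})$ and stores the current product. The next theorem is an unconditional reduction.

**Theorem 6.3.** *Let $\log^3n\le M\le n^C$. Suppose that a compiler $\mathcal C$ outputs matrix sketches and $(s_{\rm lin},2/3)$-succeeds with probability $\beta$ over $y_1,\dots,y_n$. Then, given $\mathcal C$, one can factor $N$ with probability at least $\beta/15$, in time polynomial in $n$ and the size of $\mathcal C$.*

*Proof.* Sample the $r_i$ and run $\mathcal C$ to obtain $(q,A,g)$. Form the linear sketch $x\mapsto(Ax,f(x))$, whose decoder accepts $(a,y)$ if $g(a)=y$. Apply Theorem 4.1 to it and obtain $B$.

Condition on values $y_i$ for which $\mathcal C$ succeeds. The new sketch has size at most $s_{\rm lin}+n$. By (1), the mean of $p(RI)$ is at least $2/3-o(1)$, so $p(RI)\ge3/5$ with probability at least $1/6-o(1)$. Hence $p(B)\ge0.59$ with probability at least $1/6-o(1)$. Assume that this happens.

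*Finding a relation.* Let $q_0$ be $q$ divided by the greatest common divisor of $q$ and all entries of $A$. This is the exponent of the group $A\mathbb Z^n$, so $q_0\le M^n$. The LLL algorithm [LLL82], applied to the lattice $B^{-1}\mathbb Z^n$, finds $z\in\mathbb Z^n\setminus\{0\}$ with
$$\|B^{-1}z\|_2\le2^{n/4}(\det B)^{-1/n}\le2^{n/4-n^2}.$$
Put $v=q_0z$. Then $Av=0$ in $\mathbb Z_q^m$, and $\|B^{-1}v\|_2=o(1)$.

The laws of $\xi$ and $\xi+B^{-1}v$ are within total variation distance $o(1)$. So are the laws of $\lfloor B\xi\rceil$ and $\lfloor B\xi\rceil+v$. Since $p(B)\ge0.59$, there is an $x$ such that both $x$ and $x+v$ are accepted. For this $x$,
$$f(x+v)=g(A(x+v))=g(Ax)=f(x).$$
Thus $f(v)=1$.

*Factoring.* Divide $v$ by a power of two to obtain an integer vector $v'$ with an odd entry. The squares in $\mathbb Z_N^*$ form a group of odd order, so $f(v')=1$. Hence $\omega=\prod_ir_i^{v'_i}$ is a square root of $1$.

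Conditioned on the $y_i$ and on all coins used to compute $v'$, the $r_i$ are independent and uniform among the four square roots of the $y_i$. Some $v'_i$ is odd, so $\omega$ is uniform among the four square roots of $1$. With probability $1/2$, $\gcd(\omega-1,N)$ is a proper factor of $N$.

The overall success probability is at least $\beta(1/12-o(1))\ge\beta/15$. $\square$

If factoring random Blum integers is hard for polynomial-size circuits, we may take $\log N\approx n^\alpha$ for any fixed $\alpha\in(0,1)$. For $M=n^{\Theta(1)}$, the streaming algorithm then uses $O(n^\alpha)$ bits, while an efficiently compiled matrix sketch needs $(1-o(1))\,n\log M$ bits. If factoring is subexponentially hard, the streaming space can be made polylogarithmic.
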